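# The Loss-Optimal Hyperparameter Scaling Laws of Muon, signSGD and Normalized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling rules for learning rate, momentum and batch size are often derived by minimizing a convergence bound. We determine the rules that minimize the loss itself, for momentum methods based on the Linear Minimization Oracle (LMO) of any norm. Fix a smooth Polyak–Łojasiewicz problem with a unique minimizer and bounded, generically skewed gradient noise. We prove matching upper and lower bounds on the final loss of the discrete algorithm on that problem. For a token budget $T$, the optimal batch size at fixed momentum is of order $T^{2/5}$ with a constant learning rate, $T^{4/9}$ with linear decay, and $T^{6/13}$ with cosine decay. The optimal learning rate is inversely proportional to the number of steps. These exponents do not depend on the problem, the dimension or the norm, and the rules derived from the standard bound lose a power of $T$ on every such problem. We also prove that adding one separable feature can make the jointly optimal learning rate increase with $T$, provided the schedule is annealed.

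## 1 Introduction

Hyperparameters of a long training run are usually extrapolated from short ones, so the exponents of the extrapolation matter. Shulgin et al. [1] derive such exponents at fixed model size for LMO methods [2], which include normalized SGD [3], signSGD [4] and Muon [5]. They minimize the convergence bound of Kovalev [6] and, at fixed momentum, obtain a batch size $b\propto T^{1/2}$ and a learning rate $\eta\propto T^{-1/4}$. Islamov et al. [7] minimize a different bound, for a variant with weight decay, and obtain $b\propto T^{2/3}$.

The minimizer of an upper bound need not minimize the loss. Even a matching worst-case lower bound would leave this open, because its hard instance may change with $T$, whereas a scaling law describes one problem trained for longer and longer. There is also a conflict with experiments. Several studies find that the jointly optimal learning rate grows with $T$ [8, 9, 10], and [1] asks whether the training protocol, the assumptions or the looseness of the bound is responsible.

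We therefore fix the problem and bound its loss from both sides.

**(i)** We find the excess loss, up to constant factors, as a joint function of learning rate, momentum, batch size, budget and decay schedule (Theorem 1). The result covers non-convex losses and state-dependent noise. It uses no continuous-time or Gaussian model of the algorithm.

**(ii)** We identify the exponents of every near-optimal configuration (Theorem 2). They depend only on the order at which the schedule vanishes. The batch size must grow because an LMO method drives a *median* of its momentum to zero, and under skewed noise this median differs from the mean.

**(iii)** We compute the exponents when one direction of the loss has its infimum at infinity (Theorem 3). The optimal peak learning rate can then increase polynomially, although the assumptions of [1] on the loss and the noise all hold.

**A note on scope.** As in [1], the model size is fixed, every sample is fresh, and a token means a sample. Constants depend on the problem. The exponents are asymptotic in $T$.

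## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ from sample gradients $g(x,\zeta)$. The Euclidean norm is $|\cdot|$.

**Optimizers.** Fix any norm $\|\cdot\|$. Let $\varphi(m)\in\arg\max_{\|u\|=1}\langle m,u\rangle$, with measurable and scale-invariant tie-breaking. Given $\alpha=1-\beta\in(0,1]$, the method is

$$m_{k+1}=\beta m_k+\alpha g_k,\qquad x_{k+1}=x_k-\eta_k\,\varphi(m_{k+1}),\qquad 0\le k<K.\tag{1}$$

Here $g_k$ averages $g(x_k,\cdot)$ over $b$ fresh samples, $m_0$ is $0$ or $g_0$, and the budget is $T=bK$. The Euclidean, $\ell_\infty$ and spectral norms give normalized SGD, signSGD and Muon. The point $x_0$ is uniform on a fixed ball that contains the minimizer in its interior.

**Schedules.** We take $\eta_k=\eta\,w(1-k/K)$. For some $\nu\ge0$, the fixed shape $w$ satisfies $0\le w(t)\le Ct^\nu$ on $(0,1]$ and $w(t)\ge ct^\nu$ on $(0,\frac12]$. A constant rate has $\nu=0$. Linear decay to zero and warmup–stable–decay (WSD) have $\nu=1$, and cosine decay has $\nu=2$. Warmup is allowed.

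**Assumption 1 (Loss).** The function $f$ is $C^2$, has a unique minimizer $x^\star$, and satisfies $|\nabla f|^2\ge2\mu(f-f^\star)$ for some $\mu>0$.

**Assumption 2 (Noise).** Each $g(\cdot,\zeta)$ is $L$-Lipschitz, $\mathbb E g(x,\zeta)=\nabla f(x)$, and $|g(x,\zeta)-\nabla f(x)|\le\sigma$. The vector $X=g(x^\star,\zeta)$ satisfies Cramér's condition $\limsup_{|t|\to\infty}|\mathbb E e^{i\langle t,X\rangle}|<1$.

Cramér's condition holds whenever $X$ has a density, and it makes $\Sigma=\operatorname{Cov}X$ invertible. Both assumptions hold, for example, for ridge-regularized logistic regression with bounded features that have a density.

**Assumption 3 (Skewness).** With $G\sim\mathcal N(0,\Sigma)$ and $\Psi(z)=\mathbb E\varphi(z+G)$, the vector $s=\mathbb E\,D^3\Psi(0)[X,X,X]$ is nonzero.

For signSGD this says that some coordinate of $X$ has a nonzero third moment. For every norm and every $\Sigma$, it excludes only a proper linear subspace of third-moment tensors (Appendix B.2).

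**Performance.** Let $n=\lfloor1/\alpha\rfloor$. We read the loss over the last momentum window, so that a lucky phase of an oscillation does not count as convergence:

$$\mathrm{risk}=\max_{K-n\le k\le K}\ \mathbb E f(x_k)-\inf f .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend on the problem, the norm, the initial ball and $w$. They never depend on $(\eta,\alpha,b,K)$.

## 3 Derivation of Scaling Laws

The hyperparameters enter through two quantities:

$$B=b/\alpha\quad\text{(tokens in a momentum window)},\qquad \Lambda=\eta K\quad\text{(scale of the path length)}.$$

We call a configuration *admissible* if $B_0\le B\le T/2$, where $B_0$ is a sufficiently large constant. Some lower cutoff is natural, since at a particular small $B$ the median and the mean can coincide by accident. The size of the final steps relative to the noise is measured by

$$Q=\frac BT\,\big(\Lambda\sqrt B\big)^{1/(\nu+1)}.$$

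### 3.1 Optimization of the Loss

**Theorem 1 (Loss law).** *Under Assumptions 1–3 there are constants $0<\lambda_0\le\Lambda_0$ and $B_0$ such that the following holds for every admissible configuration.*

1. *(Short path.) If $\Lambda\le\lambda_0$, then $\mathrm{risk}\gtrsim1$.*
2. *(Small final steps.) If $\Lambda\ge\Lambda_0$ and $Q\le(\log B)^{-2\nu-5}$, then*
$$\boxed{\ \mathrm{risk}\ \asymp\ \frac{(\Lambda\sqrt B)^{1/(\nu+1)}}{T}+\frac1{B^2}\ }\tag{2}$$
*The lower bound needs only $\Lambda\ge\lambda_0$. Both bounds also hold for the last iterate.*
3. *(Arbitrary final steps.) In all cases, $\mathrm{risk}\gtrsim B^{-1}\min\{Q^{2(\nu+1)},\,Q^{2(\nu+1)/3}\}$.*

For a constant learning rate, (2) reads $\mathrm{risk}\asymp\eta/\sqrt{\alpha b}+(\alpha/b)^2$. The first term is the fluctuation of the iterate, and the second is the squared gap between median and mean. The three parts together locate the optimum among all admissible configurations.

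**Theorem 2 (Jointly tuned $(\eta,\alpha,b)$).** *Under Assumptions 1–3, let $p=\frac{2\nu+2}{4\nu+5}$. For large $T$, the infimum of the risk over admissible configurations is of order $T^{-2p}$. This order is attained whenever $B\asymp T^p$ and $\Lambda_0\le\Lambda\lesssim1$. Conversely, every sequence of admissible configurations with risk $O(T^{-2p})$ satisfies*

$$\boxed{\ b/\alpha=\Theta(T^{p}),\qquad \eta=\Theta(b/T).\ }\tag{3}$$

*Thus fixed momentum gives $b^\star\propto T^p$ and $\eta^\star\propto T^{p-1}$. A fixed batch size gives $\alpha^\star\propto T^{-p}$ and $\eta^\star\propto T^{-1}$. Both attain the jointly optimal rate.*

All proofs are in Appendix B.

### 3.2 Optimal asymptotics

All three tuning regimes of [1] have $B\asymp T^{1/2}$ and $\Lambda\asymp T^{1/4}$. Theorem 1 shows what this choice costs in loss.

**Corollary 1 (Cost of tuning the bound).** *Under Assumptions 1–3, the choice $B\asymp T^{1/2}$, $\Lambda\asymp T^{1/4}$ has $\mathrm{risk}\gtrsim T^{-(2\nu+1)/(2\nu+2)}$.*

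| Schedule | $b^\star/\alpha^\star$ | $\eta^\star$ at fixed $\alpha$ | Optimal risk | Risk under the rule of [1] |
|---|---|---|---|---|
| Constant | $T^{2/5}$ | $T^{-3/5}$ | $T^{-4/5}$ | $\gtrsim T^{-1/2}$ |
| Linear, WSD | $T^{4/9}$ | $T^{-5/9}$ | $T^{-8/9}$ | $\gtrsim T^{-3/4}$ |
| Cosine | $T^{6/13}$ | $T^{-7/13}$ | $T^{-12/13}$ | $\gtrsim T^{-5/6}$ |

The skewness assumption is exactly the condition for these laws to hold.

**Corollary 2 (Skewness is necessary).** *If Assumptions 1–2 hold and $s=0$, some admissible configuration has $\mathrm{risk}\lesssim T^{-2p-c}$ with $c>0$.*

In Theorem 2 the learning rate decreases because the minimizer lies at a finite distance. For cross-entropy losses this can fail. Add a scalar parameter $x'$, started at $0$, with a logistic loss on a separable feature:

$$F(x,x')=f(x)+\mathbb E\log\big(1+e^{-x'\zeta'}\big),\qquad \zeta'\in(0,1],\quad \mathbb P(\zeta'\le u)\asymp u^\kappa\ \text{ for }u\in(0,1].$$

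Here $\kappa>0$. We run (1) with the blockwise norm $\max\{\|x\|,|x'|\}$, as signSGD and layerwise Muon do. The loss $F$ is smooth and bounded below, has bounded gradient noise, and is convex if $f$ is.

**Theorem 3 (Increasing optimal learning rates).** *Let $f$ satisfy Assumptions 1–3, and put $p=\frac{2\nu+2}{4\nu+5+4/\kappa}$. The optimal admissible risk on $F$ is of order $T^{-2p}$, and this order is attained at any fixed momentum or any fixed batch size. Every sequence of admissible configurations with risk $O(T^{-2p})$ satisfies*

$$b/\alpha=\Theta(T^p),\qquad\eta=\Theta\big(b\,T^{2p/\kappa-1}\big).$$

*At fixed momentum, the jointly optimal learning rate has a positive exponent if and only if $\kappa<\frac{4\nu}{2\nu+3}$.*

The last condition never holds for a constant learning rate. With cosine decay and a uniformly distributed feature ($\kappa=1$), the theorem gives $\eta^\star\propto b\,T^{-5/17}$. This decreases at a fixed batch size with retuned momentum. At fixed momentum, however, $b^\star\propto T^{6/17}$ and $\eta^\star\propto T^{+1/17}$.

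## 4 Discussion and Connections with the Literature

**Bounds as proxies.** Corollary 1 does not contradict [1, 6], whose bound controls a gradient norm uniformly over a class. It shows that tuning for that guarantee gives the wrong exponents for the loss on each problem covered here. Worst-case lower bounds for signSGD and Muon [11, 12] likewise concern a class of problems.

**Solvable models.** Instance-specific laws are known for power-law regression [13, 14, 15, 16]. The closest is that of Wang et al. [16], who analyze a stochastic differential equation (SDE) for signSGD under general schedules. Their intrinsic time $\sqrt b\sum_k\eta_k$ also organizes our proof. Their main model has Gaussian noise, and they obtain a critical batch size below which small batches are equally good. The term $B^{-2}$ makes small batches strictly worse and so selects a single exponent.

**Bias of normalized updates.** It is known that asymmetric noise can defeat signSGD [17], and that sign aggregation follows a median [18]. Dereich and Jentzen [19] show that Adam converges to a zero of a modified vector field, with a batch-dependent offset. Muon can also miss the minimizer on skewed data; see the account in [20, §1.3]. The $1/B$ gap between the median and mean of a scalar average is classical [21]. What we add is a two-sided finite-horizon law for every norm, uniform in the momentum, and the optimal scalings that it forces.

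**Square-root and timescale rules.** The first term of (2) depends on the hyperparameters through $\eta/\sqrt{\alpha b}$. At fixed momentum its level sets are the square-root rule [22]. The second term is preserved by keeping the momentum window fixed in tokens, as Marek et al. [23] propose for Adam's second moment.

**Annealing.** Attia and Koren [24] show that annealing makes SGD less sensitive to an oversized learning rate. The exponent $1/(\nu+1)$ in (2) is a two-sided form of this effect for LMO methods. Theorem 3 combines it with a direction that rewards long paths. Within this family, a growing learning rate needs both annealing and an infimum at infinity.

**Empirical exponents.** The table lists fitted exponents of $T$, as reported in [1, 10].

| Study | Batch size | Learning rate |
|---|---|---|
| Bergsma et al. [25] | $0.383$ | – |
| Filatov et al. [26] | $0.45\pm0.07$ | $-0.28\pm0.07$ |
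| Ajroldi et al. [10] | $0.460$ | $+0.086$ |
| Li et al. [8] | $0.571$ | $+0.307$ |
| von Rütte et al. [9] | $0.8225$ | $+0.2806$ |

Three of the batch exponents lie in or near the range $[\frac25,\frac12)$ of Theorem 2. The reversal between fixed-batch and joint learning-rate trends in [10] has the same signs as our example after Theorem 3. These comparisons are only suggestive. Transformers do not satisfy our assumptions, and the learning-rate exponents of Theorem 2 do not match the fits.

## 5 Conclusion

At fixed model size and under Assumptions 1–3, the loss-optimal exponents of LMO methods are determined by the end of the schedule. The initial distance fixes $\eta K$. The balance between fluctuation and skewness then fixes $b/\alpha$. When the infimum lies at infinity, the same balance can force the peak learning rate to grow.

**Limitations and future work.** We treat the exact LMO, without weight decay and with a batch size that is constant within a run. We do not track how the constants grow with the dimension, so the asymptotic regime may begin late for large models. Natural next cases are Adam, manifolds of minimizers, and dimensions that grow with $T$.

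## References

[1] E. Shulgin, D. von Rütte, T. H. Zhang, N. Ajroldi, B. Schölkopf, A. Orvieto. Deriving hyperparameter scaling laws via modern optimization theory. arXiv:2603.15958.

[2] T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.

[3] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[4] J. Bernstein et al. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.

[5] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[6] D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.

[7] R. Islamov et al. On the role of batch size in stochastic conditional gradient methods. arXiv:2603.21191.

[8] H. Li et al. Predictable scale: Part I, Step Law. 2025.

[9] D. von Rütte et al. Scaling behavior of discrete diffusion language models. 2025.

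[10] N. Ajroldi et al. Deriving scaling laws for OpenEuroLLM models: Learning rate, batch size and loss. arXiv:2608.28308.

[11] H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD. arXiv:2605.06615.

[12] H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins. arXiv:2611.41906.

[13] J. Kim, D. Song, C. Yun. Scaling laws of SignSGD in linear regression. arXiv:2603.02069.

[14] E. Paquette et al. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552.

[15] I. Lavie, C. Lauditi, C. Pehlevan. A solvable model of adaptive learning rate rescaling. arXiv:2610.06701.

[16] Z. Wang et al. When and how SignSGD outperforms SGD: A functional scaling law perspective. arXiv:2611.16560.

[17] S. P. Karimireddy et al. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[18] X. Chen et al. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. NeurIPS, 2020.

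[19] S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. 2024.

[20] T. Beretti, S. Dereich, T. Do, A. Jentzen. Optimal higher order convergence rates for the MUON optimizer. arXiv:2611.15825.

[21] P. Hall. On the limiting behaviour of the mode and median of a sum of independent random variables. Ann. Probab., 1980.

[22] S. Malladi et al. On the SDEs and scaling rules for adaptive gradient algorithms. NeurIPS, 2022.

[23] M. Marek et al. Small batch size training for language models. 2025.

[24] A. Attia, T. Koren. Benefits of learning rate annealing for tuning-robustness in stochastic optimization. 2025.

[25] S. Bergsma et al. Power lines: Scaling laws for weight decay and batch size in LLM pre-training. 2025.

[26] O. Filatov et al. Optimal scaling needs optimal norm. 2025.

[27] R. N. Bhattacharya, R. Ranga Rao. *Normal Approximation and Asymptotic Expansions.* Wiley, 1976.

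[28] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

[29] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

# Appendix

## A Budget transfer summary

Suppose the budget is multiplied by $R$. In the setting of Theorem 2, the rules below preserve $\Lambda$ and $B/T^p$. Starting from $\Lambda\ge\Lambda_0$, they attain the optimal rate as $R\to\infty$.

| Regime | Factor on $b$ | Factor on $\alpha$ | Factor on $\eta$ |
|---|---|---|---|
| Fixed momentum | $R^p$ | $1$ | $R^{p-1}$ |
| Fixed batch size | $1$ | $R^{-p}$ | $R^{-1}$ |
| Prescribed batch size, keeping $\alpha\le1$ | $r$ | $rR^{-p}$ | $rR^{-1}$ |

## B Proofs

We first locate the point $x_B$ at which the mean update nearly vanishes. We then show that the iterates approach it, with mean squared fluctuation of order at most $Q/B$ plus a lower-order term. The lower bounds follow.

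### B.1 Notation and elementary bounds

Let $h=\|\cdot\|_\star$ be the dual norm. Then $\varphi(m)\in\partial h(m)$, so $\varphi$ is a monotone map, and

$$\langle y,\varphi(y+y')\rangle\ge h(y)-2h(y').\tag{4}$$

Write $\varphi_k=\varphi(m_{k+1})$. Let $\mathcal F_k$ be generated by $x_0$ and batches $0,\dots,k$. The symbol $o(1)$ refers to $B\to\infty$, uniformly in the other hyperparameters. We enlarge $B_0$ finitely many times.

Since $|x_K-x_0|\lesssim\Lambda$, we can fix $\lambda_0$ so small that $\Lambda\le\lambda_0$ implies $\mathbb E|x_K-x^\star|^2\gtrsim1$. Put $H=\Lambda\sqrt B$ and

$$t_k=1-\frac kK,\qquad\gamma_k=\sqrt B\,\eta_k,\qquad\Gamma_k=\sum_{i=k}^{K-1}\gamma_i,\qquad\tau_k=\frac{H}{\alpha K}\Big(t_k+\frac1{\alpha K}\Big)^\nu .$$

The conditions on $w$ give

$$\Gamma_k\asymp Ht_k^{\nu+1},\qquad\gamma_i\lesssim\alpha\tau_k\big(1+\alpha(k-i)\big)^\nu\ \ (i\le k),\qquad\tau_K=Q^{\nu+1}.\tag{5}$$

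In particular $\sqrt B|x_k-x_{k-j}|\lesssim\tau_k(1+\alpha j)^{\nu+1}$. Unrolling the momentum therefore yields

$$\sqrt B\big(m_{k+1}-\nabla f(x_k)\big)=M_k+O\big(\tau_k+\beta^k\sqrt B\big),\tag{6}$$

where $M_k=\sqrt B\sum_{j\le k}\alpha\beta^j\big(g_{k-j}-\nabla f(x_{k-j})\big)$. We have $|M_k|\le\sigma\sqrt B$. A single sample has weight $\beta^j/\sqrt B$ in $M_k$, and the squared weights sum to at most one. Azuma's inequality gives $\mathbb P(|M_k|>t)\lesssim e^{-ct^2}$.

The *small-step regime* is $\Lambda\ge\lambda_0$ and $Q\le(\log B)^{-2\nu-5}$. In this regime $H\ge1$, so $\alpha K=H^{1/(\nu+1)}/Q\ge1/Q$, and

$$\gamma_k\lesssim\tau_k=Q\big(H^{1/(\nu+1)}t_k+Q\big)^\nu\lesssim Q(1+\Gamma_k).\tag{7}$$

Let $J=\lceil2\alpha^{-1}\log B\rceil$. In the small-step regime $J=o(K)$, and we call $k<K$ *late* if $\Gamma_k\le\log^2B$. Since $H\gtrsim\sqrt B$, a late $k$ satisfies $k\ge K/2\ge J$. By (5) and (7), it also satisfies

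$$\sum_{i=k-J}^k\gamma_i\lesssim\tau_k(\log B)^{\nu+1}\lesssim\varepsilon_k,\qquad\text{where }\ \varepsilon_k:=\sqrt{\tau_k}+B^{-3/4}=o(1).\tag{8}$$

### B.2 The mean LMO direction

The map $\varphi$ is discontinuous, but it is Lipschitz on average. Let $\omega_r(z)$ be the diameter of $\bigcup_{|z'-z|\le r}\partial h(z')$.

**Lemma 1.** *For all $z$ and $r>0$, $\int\omega_r(z+y)(1+|y|)^{-d-1}dy\lesssim r$.*

*Proof.* Fix $u_0\in\partial h(z)$. The function $\tilde h(y)=h(z+y)-h(z)-\langle u_0,y\rangle$ is convex and nonnegative. If $u\in\partial h(z+y)$ with $|y|\le r$, moving a distance $r$ along $u-u_0$ shows that $r|u-u_0|\le\max_{|y'|\le2r}\tilde h(y')$.

The ball of radius $2r$ lies in the convex hull of the points $\pm r'\mathbf 1_i$, where $r'=2\sqrt d\,r$ and $\mathbf 1_i$ are the coordinate vectors. Hence

$$r\,\omega_r(z)\le2\sum_i\big[h(z+r'\mathbf 1_i)+h(z-r'\mathbf 1_i)-2h(z)\big].$$

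The $i$-th bracket is nonnegative and integrates to $2h(\mathbf 1_i)r'^2$ along each line parallel to $\mathbf 1_i$. So $\omega_r$ has integral $O(r)$ over every unit cube. Summing over cubes proves the claim. ∎

The function $\Psi$ is smooth with bounded derivatives, and $\Psi(0)=0$ because $h$ is even. Moreover $D\Psi(z)\succ0$ for every $z$. Indeed, for $u\ne0$, the quantity $\langle u,D\Psi(z)u\rangle$ is a Gaussian average of the nonnegative measure $\partial_u^2h$, which is nonzero.

To justify the remark after Assumption 3, differentiate $\mathbb Eh(\sqrt tG)=\sqrt t\,\mathbb Eh(G)$ twice in $t$. By the heat equation, a fourth derivative of $z\mapsto\mathbb Eh(z+G)$ is nonzero at $0$. Thus $D^3\Psi(0)\ne0$.

The next lemma adapts the classical Edgeworth argument [27] to momentum weights. For $n\le j\le J$, let $Z^{(j)}=\sum_la_lX_l$. The $X_l$ are independent copies of $X$, and the weights $a_l$ list each of $\beta^i/\sqrt B$, $0\le i<j$, exactly $b$ times. Then

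$$v:=\sum a_l^2\in[\tfrac14,1],\qquad v_3:=\sum a_l^3\asymp B^{-1/2},\qquad\sum a_l^4\le B^{-1},\qquad\sum a_l\le\sqrt B .$$

At least $bn\ge B/2$ of the weights are at least $e^{-1}B^{-1/2}$.

**Lemma 2.** *Let $\Psi_v(z)=\Psi(z/\sqrt v)$. Uniformly in $z$, $r$ and $j$,*

$$\mathbb E\,\omega_r(z+Z^{(j)})\lesssim r+B^{-1},\tag{9}$$

$$\mathbb E\,\varphi(z+Z^{(j)})=\Psi_v(z)+\frac{v_3}6\,\mathbb E D^3\Psi_v(z)[X,X,X]+O(B^{-1}).\tag{10}$$

*Proof.* Let $\Xi$ be an independent vector with a fixed smooth density supported in the unit ball. Write $\chi$ and $\chi_\Xi$ for the characteristic functions of $X$ and $\Xi$. We compare the characteristic function $P$ of $Z^{(j)}+\Xi/B$ with $P_0$, where

$$P(t)=\chi_\Xi(t/B)\prod_l\chi(a_lt),\qquad P_0(t)=e^{-v\,t^\top\Sigma t/2}\Big(1-\frac{iv_3}6\mathbb E\langle t,X\rangle^3\Big).$$

Fix a small $\delta>0$. Since $X$ is bounded, $\log\chi$ is analytic near $0$. For complex $t$ within distance one of the real ball $\{|t|\le\delta\sqrt B\}$,

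$$\sum_l\log\chi(a_lt)=-\frac v2t^\top\Sigma t-\frac{iv_3}6\mathbb E\langle t,X\rangle^3+O(|t|^4/B).$$

The last two terms are $O(\delta|t|^2)$, and $\chi_\Xi(t/B)=1+O(|t|/B)$. Exponentiating gives $|P-P_0|\lesssim B^{-1}e^{-c|t|^2}$. Cauchy's estimates give the same bound on the real ball for derivatives of order at most $d+1$.

For real $|t|>\delta\sqrt B$, Cramér's condition bounds at least $B/2$ of the factors $|\chi(a_lt)|$ by a constant $c_0<1$. Derivatives of the product of order at most $d+1$ are then $O\big(B^{(d+1)/2}c_0^{B/2-d-1}\big)$. The function $\chi_\Xi(t/B)$ and its derivatives have $L^1$ norm $O(B^d)$. So $P$ and its derivatives are exponentially small in $L^1$ on this region, and the same is true of $P_0$.

By Fourier inversion, the density of $Z^{(j)}+\Xi/B$ at $y$ differs from the inverse transform of $P_0$ by $O\big(B^{-1}(1+|y|)^{-d-1}\big)$. In particular, this density is $O\big((1+|y|)^{-d-1}\big)$.

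Now (9) follows from Lemma 1 and $\omega_r(z+Z^{(j)})\le\omega_{r+1/B}(z+Z^{(j)}+\Xi/B)$. By (9), adding $\Xi/B$ changes the left side of (10) by $O(1/B)$. Integrating $\varphi(z+\cdot)$ against the density then gives (10). ∎

**The biased point.** With $v$ and $v_3$ taken at $j=J$, set $z_B=-\frac{v_3}{6v}D\Psi(0)^{-1}s$. Expanding (10) at zero gives

$$\mathbb E\varphi(z_B+Z^{(J)})=O(1/B),\qquad|z_B|\asymp|s|\,B^{-1/2}.\tag{11}$$

The Polyak–Łojasiewicz inequality implies quadratic growth, $f(x)-f^\star\gtrsim|x-x^\star|^2$ [28]. Together with smoothness, this gives

$$f(x)-f^\star\asymp|x-x^\star|^2\asymp|\nabla f(x)|^2 .$$

It also gives $\nabla^2f(x^\star)\succ0$, so $f$ is strongly convex on a fixed ball around $x^\star$.

Let $V(x)=f(x)-\langle z_B,x\rangle/\sqrt B$. The added slope is $O(1/B)$. It is negligible outside that ball and preserves strong convexity inside it. So $V$ has a unique minimizer $x_B$, and $V(x)-V(x_B)\asymp|x-x_B|^2\asymp|\nabla V(x)|^2$. Since $\nabla f(x_B)=z_B/\sqrt B$,

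$$|x_B-x^\star|\asymp|s|/B.\tag{12}$$

We work in the rescaled variables

$$e_k=\sqrt B(x_k-x_B),\qquad U(e)=B\big[V(x_B+e/\sqrt B)-V(x_B)\big],\qquad y_k=\nabla U(e_k)=\sqrt B\,\nabla f(x_k)-z_B .$$

Then $e_{k+1}=e_k-\gamma_k\varphi_k$, the Hessian of $U$ is bounded by $L$, and $U\asymp|e|^2\asymp|\nabla U|^2$. Write $U_k=U(e_k)$.

### B.3 One late step

Assume the small-step regime and let $k$ be late. We compare the update with one driven only by the noise at $x^\star$. Freezing the iterate in this way is a standard device in stochastic approximation [29]. With $\zeta_{i,l}$ the samples of batch $i$, define

$$\xi_i=\frac1{\sqrt B}\sum_{l=1}^bg(x^\star,\zeta_{i,l}),\qquad Z_k=\sum_{j<J}\beta^j\xi_{k-j},\qquad u_k=\varphi(z_B+Z_k),\qquad D_k=\varphi_k-u_k .$$

A bar denotes evaluation at time $k-J+1$, and $\bar{\mathbb E}=\mathbb E[\,\cdot\mid\mathcal F_{k-J}]$. Barred quantities are $\mathcal F_{k-J}$-measurable. The vector $Z_k$ is independent of $\mathcal F_{k-J}$ and has the law of $Z^{(J)}$. Put $\bar a=\min\{1,|\bar y|\}$.

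**Lemma 3.** *For late $k$:*

- *(a) $\bar{\mathbb E}\big|\mathbb E[u_k\mid\mathcal F_i]\big|\lesssim e^{-\alpha(k-i)}+1/B$ for all $i\le k$.*
- *(b) $\bar{\mathbb E}|D_k|\lesssim\bar a+\varepsilon_k$.*
- *(c) $\langle\bar y,\bar{\mathbb E}D_k\rangle\ge|\bar y|\,(c\bar a-C\varepsilon_k)$.*

*Proof.* For (a), let $j=k-i$. The claim is trivial if $j<n$, and it follows from (11) if $j\ge J$. Otherwise split $Z_k$ into its newest $j$ terms and a remainder $Z'$, which satisfies $\mathbb E|Z'|\lesssim\beta^j$. Then $\mathbb E[u_k\mid\mathcal F_i]=\Phi(z_B+Z')$, where $\Phi(z)=\mathbb E\varphi(z+Z^{(j)})$. By (10), $|\Phi(z)-\Phi(z')|\lesssim|z-z'|+1/B$. By (11), $\mathbb E\Phi(z_B+Z')=O(1/B)$. This proves (a).

For the other parts, write $\sqrt B\,m_{k+1}=z_B+\bar y+Z_k+\Delta$, where

$$\Delta=\beta^J\sqrt B\big(\bar m-\nabla f(\bar x)\big)+\sum_{j<J}\alpha\beta^j(y_{k-j}-\bar y)+\Delta',$$

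$$\Delta'=\sum_{j<J}\frac{\beta^j}{\sqrt B}\sum_{l=1}^b\big[g(x_{k-j},\zeta_{k-j,l})-\nabla f(x_{k-j})-g(x^\star,\zeta_{k-j,l})\big].$$

The first term of $\Delta$ is $O(1/B)$, by (6) and $\beta^J\le B^{-2}$. The second is $O(\varepsilon_k)$, by (8). The brackets in $\Delta'$ are martingale differences bounded by

$$2L|x_{k-j}-x^\star|\lesssim B^{-1/2}\big(|\bar y|+\varepsilon_k+B^{-1/2}\big).$$

Apply Azuma's inequality at $B^{1/4}$ times this bound. Outside an event of conditional probability $O(e^{-c\sqrt B})$,

$$|\Delta|\le r:=C\big(\varepsilon_k+B^{-1/4}|\bar y|\big).$$

When this holds, $|D_k|\le\omega_{|\bar y|+r}(z_B+Z_k)$. Since $D_k$ is bounded, (9) gives (b).

For (c), inequality (4) and (11) give $\langle\bar y,\bar{\mathbb E}D_k\rangle\ge h(\bar y)-C(1+r)-C|\bar y|/B$. This is at least $c|\bar y|$ once $|\bar y|$ exceeds a constant $R$. For $|\bar y|\le R$, (9) lets us remove $\Delta$ at cost $O(r)$. Then (10) gives

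$$\bar{\mathbb E}D_k=\Psi_v(z_B+\bar y)-\Psi_v(z_B)+O\big(\varepsilon_k+B^{-1/4}|\bar y|\big).$$

As $D\Psi_v$ is uniformly positive definite on bounded sets, (c) follows. ∎

### B.4 Upper bound

**Proposition 1.** *Under Assumptions 1–2 there is $c_1>0$ such that, in the small-step regime,*

$$|x_0-x^\star|\le c_1\Lambda\quad\Longrightarrow\quad\mathbb E\big[|e_K|^2\mid x_0\big]\lesssim Q+B^{-3/2}.$$

*Proof.* Condition on $x_0$. Let $k_1$ be the first index with $\Gamma_k\le\log^2B$. By (7), $\Gamma_{k_1}\ge\frac12\log^2B$.

**Step 1: the approach.** For a small constant $\theta$, put $A_k=(\sqrt{U_k}-\theta\Gamma_k)_+$. We have $\sqrt{U_J}\lesssim(c_1+o(1))H$ and $\Gamma_J\asymp H$. So $A_J=0$ if $c_1$ is small relative to $\theta$.

Let $J\le k<k_1$, so that $\gamma_k\lesssim\tau_k=o(\Gamma_k)$. If $\sqrt{U_k}\le\theta\Gamma_k/2$, then $A_{k+1}=0$.

Otherwise $|y_k|\gtrsim\theta\Gamma_k$. If also $|M_k|\le\Gamma_k^{3/4}$, then (6) gives $\sqrt B\,m_{k+1}=y_k+o(|y_k|)$. By (4) and smoothness,

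$$U_{k+1}\le U_k-c\gamma_k|y_k|+C\gamma_k^2,\qquad\text{hence}\qquad\sqrt{U_{k+1}}\le\sqrt{U_k}-c'\gamma_k .$$

Here $c'$ does not depend on $\theta$. For $\theta\le c'$ we get $A_{k+1}\le A_k$.

Thus $A_k$ can increase only when $|M_k|>\Gamma_k^{3/4}$, and then by $O(\gamma_k)$. Minkowski's inequality yields

$$\|A_{k_1}\|_{L^2}\lesssim\sum_{k<k_1}\gamma_ke^{-c\Gamma_k^{3/2}}\le\int_{\Gamma_{k_1}}^\infty e^{-ct^{3/2}}dt\lesssim B^{-2}.$$

On $\{A_{k_1}>1\}$ we have $|e_K|\lesssim A_{k_1}\log^2B$, so this event contributes $O(B^{-2})$. From now on, all expectations are restricted to the $\mathcal F_{k_1}$-measurable event $\{A_{k_1}\le1\}$.

**Step 2: contraction.** Let $\rho=\cosh\sqrt U$, $W=\rho-1$, $q=\nabla W$ and $a=\min\{1,|\nabla U|\}$. The vector $q$ is a positive multiple of $\nabla U$, and

$$W\asymp\rho a^2,\qquad|q|\asymp\rho a,\qquad|\nabla^2W|\lesssim\rho .$$

Also, $\rho$ changes by a bounded factor over bounded distances. Let $k_2=k_1+J$. By (5) and (7), $\Gamma_{k_2}=\Gamma_{k_1}-o(1)$.

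For $k_2\le k<K$, split

$$\langle q_k,\varphi_k\rangle=\langle\bar q,D_k\rangle+\langle q_k-\bar q,D_k\rangle+\langle q_k,u_k\rangle .$$

Lemma 3(b,c) and (8) give

$$\bar{\mathbb E}\langle\bar q,D_k\rangle\ge\bar\rho\,(c\bar a^2-C\bar a\varepsilon_k),\qquad\bar{\mathbb E}|\langle q_k-\bar q,D_k\rangle|\lesssim\bar\rho\,\varepsilon_k(\bar a+\varepsilon_k).$$

For the third term, write $q_k=\bar q+\sum_{i=k-J+1}^{k-1}(q_{i+1}-q_i)$. The $i$-th increment is $\mathcal F_i$-measurable and of size $O(\bar\rho\gamma_i)$. By (11), Lemma 3(a) and (5),

$$|\bar{\mathbb E}\langle q_k,u_k\rangle|\lesssim\frac{\bar\rho\,\bar a}B+\bar\rho\,\tau_k\sum_{j<J}\alpha(1+\alpha j)^\nu\Big(e^{-\alpha j}+\frac1B\Big)\lesssim\bar\rho\,(\bar a\varepsilon_k+\varepsilon_k^2).$$

The Taylor remainder of $W$ over one step is $O(\bar\rho\gamma_k^2)=O(\bar\rho\gamma_k\varepsilon_k^2)$. Young's inequality now gives

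$$\bar{\mathbb E}W_{k+1}\le\bar{\mathbb E}W_k-\gamma_k\bar\rho\,(c\bar a^2-C\varepsilon_k^2).$$

By (8), $W_k\lesssim\bar\rho(\bar a^2+\varepsilon_k^2)$ and $\bar\rho\lesssim1+W_k$. Since $\varepsilon_k=o(1)$,

$$\mathbb EW_{k+1}\le(1-c''\gamma_k)\,\mathbb EW_k+C\gamma_k\varepsilon_k^2 ,$$

where $c''$ does not depend on $\theta$.

**Step 3: summation.** We have $W_{k_2}\lesssim e^{\theta\Gamma_{k_1}}$. Take $\theta\le c''/2$, iterate the recursion, and use (7):

$$\mathbb EW_K\lesssim e^{-c''\Gamma_{k_1}/2}+\sum_{k\ge k_2}\gamma_ke^{-c''\Gamma_{k+1}}\big[Q(1+\Gamma_k)+B^{-3/2}\big]\lesssim Q+B^{-3/2}.$$

Finally, $|e_K|^2\lesssim W_K$. ∎

### B.5 Lower bound for small final steps

**Proposition 2.** *Fix $c_2>0$. In the small-step regime, if $Q\ge c_2/B$, then $B\,\mathbb E|x_K-x^\star|^2\gtrsim Q$. Here $B_0$ and the constants may depend on $c_2$.*

*Proof.* The idea is that $x_K$ must remain correlated with the recent noise. We may assume $B\,\mathbb E|x_K-x^\star|^2\le Q$. By (12), $\|e_K\|_{L^2}\lesssim\sqrt Q$.

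Fix a small $\theta$; implicit constants below do not depend on it. Let $k_0$ be the first index with $\Gamma_k\le\theta$. Put $n_0=K-k_0$ and $r=(\alpha n_0)^{-1/2}$. By (5) and (7), for $k_0\le k<K$,

$$\Gamma_{k_0}\ge\theta/2,\qquad\gamma_k\lesssim\theta/n_0,\qquad\varepsilon_k+B^{-1/2}\lesssim\sqrt Q\asymp\theta^{1/(2\nu+2)}r .$$

At fixed $\theta$ we also have $r\log B=o(1)$ and $J=o(n_0)$.

**Step 1: the iterates stay close to $x_B$.** Let $Y=\sqrt Q+\max_{k_0\le k\le K}\|e_k\|_{L^2}$. Lemma 3(b) and the boundedness of $D_k$ give

$$\big\|\bar{\mathbb E}|D_k|\big\|_{L^2}\lesssim Y,\qquad\mathbb E|D_k|^2\lesssim Y.\tag{13}$$

Consider sums over any subinterval of $[k_0,K)$. By Lemma 3(a),

$$\Big\|\sum\gamma_ku_k\Big\|_{L^2}^2\lesssim\frac{\theta^2}{n_0^2}\sum_{k_0\le i\le k<K}\Big(e^{-\alpha(k-i)}+\frac1B\Big)\lesssim\theta^2r^2 .$$

Within each residue class modulo $J$, the variables $D_k-\bar{\mathbb E}D_k$ are martingale differences. Hence

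$$\Big\|\sum\gamma_kD_k\Big\|_{L^2}\lesssim\theta Y+\theta\sqrt{JY/n_0}\lesssim\theta Y+\theta r^2\log B .$$

Since $e_k=e_K+\sum_{i\ge k}\gamma_i(u_i+D_i)$, we obtain $Y\lesssim\sqrt Q+\theta r+\theta Y$. For small $\theta$ this means $Y\lesssim\theta^{1/(2\nu+2)}r$.

**Step 2: correlation with the noise.** Let $S=\sum_{i=k_0}^{K-1}\xi_i$. It is centered and independent of $x_{k_0}$, and $\|S\|_{L^2}\asymp1/r$. Therefore

$$-\sqrt B\,\mathbb E\langle x_K-x^\star,S\rangle=\sum_{k\ge k_0}\gamma_k\mathbb E\langle u_k,S\rangle+\sum_{k\ge k_0}\gamma_k\mathbb E\langle D_k,S\rangle.\tag{14}$$

For all $i$ we have $\mathbb E\langle u_k,\xi_i\rangle\ge0$. To see this, subtract from $u_k$ its value with $\xi_i$ replaced by zero, which is independent of $\xi_i$, and use the monotonicity of $\varphi$. For $k\ge k_0+J$, it follows from (4) that

$$\mathbb E\langle u_k,S\rangle\ge\mathbb E\langle u_k,Z_k\rangle\ge\mathbb Eh(Z_k)-2h(z_B)\ge c .$$

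The last step uses $\mathbb E|Z_k|^2\asymp1$ and $\mathbb E|Z_k|^4\lesssim1$. So the first sum in (14) is at least $c\theta$.

In $\mathbb E\langle D_k,S\rangle$, the terms with $i>k$ vanish. By (13), those with $i\le k-J$ contribute $O(Y/r)$ in total. The remaining terms number at most $J$ and contribute $O(\sqrt{Y\log B})$. The second sum in (14) is thus $O\big(\theta^{1+1/(2\nu+2)}\big)+o(1)$.

Choose $\theta$ small and then $B_0$ large. The Cauchy–Schwarz inequality in (14) gives $\sqrt B\|x_K-x^\star\|_{L^2}\gtrsim\theta r\gtrsim\theta\sqrt Q$. ∎

### B.6 Lower bound for arbitrary final steps

**Proposition 3.** *For every admissible configuration, the quantity $\delta^2=B\max_{K-n\le k\le K}\mathbb E|x_k-x^\star|^2$ satisfies $\delta(1+\delta^2)\gtrsim Q^{\nu+1}$.*

*Proof.* We show that, with constant probability, the method moves in roughly one direction for many steps.

Let $k_0=K-n\ge K/2$. For $k_0\le k\le k_0+n/2$ we have $\gamma_k\gtrsim\alpha Q^{\nu+1}$. Put $j=\lfloor\theta n/(1+\delta^2)\rfloor$, with a small constant $\theta\le\frac14$. It suffices to prove

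$$\delta\gtrsim\alpha Q^{\nu+1}\max\{1,j\}.\tag{15}$$

If $j$ is at most a constant $j_0$, then (15) follows from the single step at $k_0$, because $\|\varphi\|=1$.

Suppose $j>j_0$, and put $r=\sqrt{\alpha j}$. Note that $\beta^{2j}\ge\frac12$. Define $P_0=\sqrt B\,m_{k_0}$ and $P_{i+1}=\beta P_i+\xi_{k_0+i}$. We use three facts.

1. By Kolmogorov's maximal inequality, there is a constant $C_1$ such that $\max_{j\le i\le2j}|P_i-\beta^{i-j}P_j|\le C_1r$ with probability at least $\frac12$. This event is independent of $P_j$.
2. For any $C_2$, there are $j_0$ and $p_0>0$ such that $\mathbb P(|P_j|\ge C_2r)\ge p_0$. To see this, condition on $P_0$ and apply the Berry–Esseen theorem to one coordinate of $P_j-\beta^jP_0$. That coordinate sums $bj$ independent centered terms with comparable weights, and its variance is of order $r^2$.
3. For $i\le2j$, the Lipschitz assumption gives $|\sqrt B\,m_{k_0+i}-P_i|\le R:=L\alpha\sqrt B\sum_{l<2j}|x_{k_0+l}-x^\star|$. Moreover $\mathbb ER\le2L\alpha j\delta\le2L\sqrt\theta\,r$.

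Choose $C_2$ large, and then $\theta$ so small that $\mathbb P(R>r)\le p_0/4$. With probability at least $p_0/4$, the first two events hold and $R\le r$. In that case (4) gives $\langle P_j,\varphi(m_{k_0+i})\rangle\ge h(P_j)/2$ for $j\le i\le2j$. Consequently

$$\sqrt B\,\|x_{k_0+2j}-x_{k_0+j}\|\ge\frac12\sum_{k=k_0+j}^{k_0+2j-1}\gamma_k\gtrsim j\alpha Q^{\nu+1}.$$

This proves (15). ∎

### B.7 Proofs of the theorems and corollaries

**Theorem 1.** Recall that $f-f^\star\asymp|x-x^\star|^2$. Part 1 follows from the choice of $\lambda_0$, and part 3 from Proposition 3.

For the upper bound in part 2, choose $\Lambda_0\ge\lambda_0$ so that $c_1\Lambda_0$ exceeds the diameter of the initial ball. For $K-n\le k\le K$, (5) gives $|e_k-e_K|\lesssim Q^{\nu+1}\le Q$. Proposition 1 and (12) then yield

$$\mathrm{risk}\lesssim\frac QB+\frac1{B^{5/2}}+\frac{|s|^2}{B^2}.\tag{16}$$

For the lower bound, let $\Lambda\ge\lambda_0$. With probability bounded below, $|x_0-x^\star|\le c_1\lambda_0$. Given such an $x_0$, Proposition 1, (12) and $s\ne0$ imply

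$$\sqrt B\,\|x_K-x^\star\|_{L^2}\ge cB^{-1/2}-C\sqrt{Q+B^{-3/2}} .$$

So there is $c_2>0$ such that $Q\le c_2/B$ implies $\mathbb E|x_K-x^\star|^2\gtrsim B^{-2}$. If $Q\ge c_2/B$, Proposition 2 gives $\mathbb E|x_K-x^\star|^2\gtrsim Q/B$. In both cases the bound is of order $Q/B+B^{-2}$, which is the right side of (2). ∎

**Theorems 2 and 3.** We treat them together, setting $1/\kappa=0$ for Theorem 2. The definition of $p$ is equivalent to

$$(1-2p)(\nu+1)=\frac p2+\frac{2p}\kappa.\tag{17}$$

In Theorem 3 the two blocks evolve separately. Every sample gradient in $x'$ is negative, so $x'_k=\sum_{i<k}\eta_i$. Integration by parts gives $\mathbb E\log(1+e^{-x'\zeta'})\asymp(1+x')^{-\kappa}$ for $x'\ge0$. This block therefore contributes at least $c(1+\Lambda)^{-\kappa}$ to the risk. When $n\le K/8$, it contributes at most $C(1+\Lambda)^{-\kappa}$.

*Attainment.* Take $B\asymp T^p$ and $\Lambda\asymp T^{2p/\kappa}$ with $\Lambda\ge\Lambda_0$. This is possible at any fixed $\alpha$ or any fixed $b$, and rounding $b$ and $K$ changes only constants. By (17), $Q\asymp T^{-p}$. So (2) applies, and $\mathrm{risk}\asymp T^{-2p}$.

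*Necessity.* Suppose $\mathrm{risk}=O(T^{-2p})$; constants may now depend on this bound. Part 1 of Theorem 1 and the separable block force $\Lambda\ge\lambda_0$ and $\Lambda\gtrsim T^{2p/\kappa}$.

Assume first that $Q>(\log B)^{-2\nu-5}$. Up to powers of $\log T$, part 3 gives both $\mathrm{risk}\gtrsim1/B$ and

$$\mathrm{risk}^{3/2}\gtrsim Q^{\nu+1}B^{-3/2}=\Lambda B^\nu T^{-\nu-1}.$$

The first inequality forces $B\gtrsim T^{2p}$. The second then gives

$$T^{-3p}\gtrsim T^{2p/\kappa+2p\nu-\nu-1}=T^{-5p/2},$$

again up to logarithms. This is false for large $T$.

Hence the lower bound in (2) applies. With (17), it yields

$$\sqrt B\gtrsim T^{p/2},\qquad\Lambda\sqrt B\lesssim T^{p/2+2p/\kappa}.$$

Together with $\Lambda\gtrsim T^{2p/\kappa}$, these force $B\asymp T^p$ and $\Lambda\asymp T^{2p/\kappa}$. In particular $\mathrm{risk}\gtrsim B^{-2}\asymp T^{-2p}$, so no configuration has a smaller order.

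Finally, $\eta=\Lambda b/T$. At fixed momentum its exponent is

$$p+\frac{2p}\kappa-1=\frac{4\nu/\kappa-2\nu-3}{4\nu+5+4/\kappa},$$

which is positive exactly when $\kappa<4\nu/(2\nu+3)$. ∎

**Corollary 1.** Here $Q\asymp T^{-\nu/(2\nu+2)}$. Apply part 3 of Theorem 1 if $\nu=0$, and part 2 if $\nu>0$. ∎

**Corollary 2.** The proof of (16) did not use Assumption 3. Apply it with $s=0$, $\Lambda=\Lambda_0$ and $B\asymp T^{0.9p}$. Both remaining terms are smaller than $T^{-2p}$ by a power of $T$. ∎
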